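# Stochastic Three-Composite Minimization When Only the Sum Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of three-composite minimization with a linear operator when the objective is convex but its terms are only weakly convex. With convex terms, $O(1/\varepsilon)$ rounds of proximal steps and matrix products suffice. We show that convexity of the sum does not give this rate: the optimal number of rounds is $\Theta(\varepsilon^{-5/4})$. For a strongly convex objective, the extra factor is the fourth root of the ratio between the weak convexity of the terms and the strong convexity of their sum. The lower bounds hold for all randomized algorithms. The matching algorithm uses stochastic gradients, and its sample complexity is optimal up to a squared logarithm. We extend the results to nonlinear operators and to multiple non-smooth terms.

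## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\Big[P(x)\triangleq f(x)+g(x)+h(Ax)\Big],\tag{1}$$

where $A\in\mathbb R^{m\times d}$ has spectral norm $B>0$. The function $f$ has an $L$-Lipschitz gradient and is accessed through stochastic gradients. The function $g$ is closed and proper, $h$ is $M$-Lipschitz, and both are accessed through their proximal operators.

We assume that $P$ is convex, but not that its terms are. Call $\phi$ *$\rho_\phi$-weakly convex*, with $\rho_\phi\ge0$, if $\phi+\frac{\rho_\phi}2\|\cdot\|^2$ is convex. We assume this of $f$, $g$ and $h$, and put

$$\rho\triangleq\rho_f+\rho_g+\rho_hB^2 .$$

Zhao and Cevher [1] analyze (1) with $\rho=0$. To treat strongly convex objectives, they first move quadratics between the terms until the curvature lies in $g$. The same device is standard when a non-convex penalty is offset by a strongly convex loss.

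Such a transfer is not always available. The curvature that one term supplies to another may vary from point to point. Also, $h$ may be convex on the range of $A$ and not elsewhere, much as some free energies are convex only on their constraint sets [2]. This leads to a basic question about splitting:

> Does the $O(1/\varepsilon)$ complexity come from convexity of the problem, or from convexity of its terms?

For gradient and subgradient methods the distinction is immaterial, since they can add up the derivatives. We show that for proximal splitting it changes the exponent, and we find the new exponent.

### 1.1 Related Works

For convex terms, stochastic three-composite methods were given in [3] for $A=I$ and in [1] for general $A$. Accelerated methods [4, 5] reach the rate $O(L/K^2+B/K+\sigma/\sqrt K)$ after $K$ iterations, and [6] contains more recent accelerated schemes. The $1/K$ term cannot be improved [7, 8].

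Convex objectives with non-convex terms occur in the convex–non-convex fused lasso [9], in semiconvex primal-dual splitting [10] and in "strongly + weakly" convex Douglas–Rachford splitting [11]. These works assume that the strong convexity of one term covers the weak convexity of another, so a quadratic transfer is possible. For *smooth* finite sums, dropping convexity of the summands is known to worsen the dependence on their number, but not on $\varepsilon$ [12–14]. Methods for weakly convex composite problems, such as [15], mainly target stationary points.

We know of no earlier tight bound for (1). A subgradient method, where it applies, needs $O(\varepsilon^{-2})$ rounds. An inexact accelerated proximal point method, with the usual deterministic control of errors [16], leads to $O(\varepsilon^{-3/2})$ rounds.

Our algorithm is assembled from known tools. Asi *et al.* [17], following [18], introduced multilevel estimates of the gradient of a Moreau envelope and used them in an accelerated method. Our inner solver combines smoothing [19], accelerated stochastic approximation [20] and a decreasing smoothing parameter [21]. The lower bound uses the shifted maximum of [22, 23] and the thresholded chains of [8]. Non-convex gates also occur in the lower bounds of [24]. The main new idea is a family of concave pieces that obstruct the proximal oracle of $h$ and yet have no effect on $h\circ A$.

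### 1.2 Envelope Reformulation

For $\lambda>0$ define

$$\Phi_w(x)\triangleq P(x)+\tfrac\lambda2\|x-w\|^2,\qquad x^+(w)\triangleq\operatorname*{arg\,min}_x\Phi_w(x),\qquad Q(w)\triangleq\min_x\Phi_w(x).$$

Since $P$ is convex, $Q$ is convex and has the same minimizers and minimum $P^*$ as $P$. Its gradient $\nabla Q(w)=\lambda(w-x^+(w))$ is $\lambda$-Lipschitz.

For $\lambda\ge4\rho$, the added quadratic can be shared among the terms so that each becomes convex. Thus $x^+(w)$ can be approximated by convex splitting. The difficulty is that this gives only an approximate gradient of $Q$, and a small error in a slope is magnified by the distance to the solution.

### 1.3 Main Contributions

A *round* consists of one proximal step for each of $g$ and $h$, one product with each of $A$ and $A^T$, and one minibatch of stochastic gradients at a single point. Let $R$ bound the distance from the starting point to a minimizer.

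For convex $P$ and all sufficiently small $\varepsilon$, the optimal expected number of rounds is

$$\Theta\left(\sqrt{\frac{LR^2}{\varepsilon}}+\frac{BMR}{\varepsilon}\Big(1+\frac{\rho R^2}{\varepsilon}\Big)^{1/4}\right).$$

For $\gamma$-strongly convex $P$ and all sufficiently small $\varepsilon$, it is

$$\Theta\left(\frac{BM}{\sqrt{\gamma\varepsilon}}\Big(1+\frac\rho\gamma\Big)^{1/4}\right).$$

Both expressions reduce to the classical ones at $\rho=0$. The lower bounds hold when $f$, $g$ and $A$ are known completely. The extra factors persist when $g$ and $h$ are convex and only the smooth term is not.

Our algorithm attains these bounds while keeping the classical noise terms in the sample complexity, up to a squared logarithm. We also obtain the optimal exponent for nonlinear operators, and matching bounds for $p$ non-smooth terms queried one at a time.

**Notation.** Norms are Euclidean, $(a)_+\triangleq\max\{a,0\}$, and $\mathbf{prox}_{\tau\phi}(z)\triangleq\arg\min_u\{\phi(u)+\|u-z\|^2/(2\tau)\}$. The symbols $O$ and $\Omega$ hide absolute constants in all formal statements. Indices beginning with "S" refer to the supplemental material after the references.

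## 2 Algorithm

Section 2.1 specifies the oracles and Section 2.2 describes the method. Sections 2.3 and 2.4 give its parameters.

### 2.1 Preliminaries

The operator $\mathbf{prox}_{\tau\phi}$ is defined by a strongly convex problem whenever $\tau\rho_\phi<1$. We allow all such stepsizes for $g$ and $h$. In particular, all stepsizes are allowed for a convex term.

**Assumption 1.** *At any query point $x$, the oracle returns independent unbiased estimates $v$ of $\nabla f(x)$ with $\mathbb E\|v-\nabla f(x)\|^2\le\sigma^2$, conditionally on the past.*

### 2.2 Overview

Algorithm 1 approximately minimizes $\Phi_w$. It runs an accelerated stochastic method for $n$ rounds, with $h$ replaced by its Moreau envelope.

---

**Algorithm 1** $\mathrm{Stage}(w,u^0,n,b)$

1. Set $H=\lambda n^2/800$, $\eta=2B^2/H$, $\beta_t=t/(4H)$, $S_t=\sum_{i=1}^t\beta_i$ and $\bar u^0=u^0$.
2. **For** $t=1,\dots,n$:
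   - $q^t=(S_{t-1}\bar u^{t-1}+\beta_tu^{t-1})/S_t$.
   - Let $v^t$ be the average of $b$ stochastic gradients at $q^t$.
   - $d^t=v^t+\eta^{-1}A^T\big(Aq^t-\mathbf{prox}_{\eta h}(Aq^t)\big)+\frac\lambda2(q^t-w)$.
   - $u^t=\arg\min_u\big\{g(u)+\frac\lambda4\|u-w\|^2+\langle d^t,u\rangle+\frac1{2\beta_t}\|u-u^{t-1}\|^2\big\}$.
   - $\bar u^t=(S_{t-1}\bar u^{t-1}+\beta_tu^t)/S_t$.
3. **Output** $\bar u^n$.

---

The update of $u^t$ is one proximal step for $g$, with stepsize less than $2/\lambda$.

Algorithm 2 runs an accelerated method on $Q$. It takes a positive $\lambda\ge4\rho$, an iteration count $K$ and a tolerance $s>0$. Define

$$J=\lceil\log_4K\rceil,\qquad n_j=3^j\Big\lceil40\max\Big\{\frac{BM}s,\sqrt{1+\frac L\lambda}\Big\}\Big\rceil,\qquad b_j=1+\Big\lfloor\frac{400(J+1)4^j\sigma^2}{s^2n_j}\Big\rfloor.\tag{2}$$

---

**Algorithm 2** Multilevel Accelerated Splitting

1. **Input** $x^0,\lambda,K,s$. Set $z^0=x^0$, $\alpha_k=k/(8\lambda)$ and $\Gamma_k=\sum_{i=1}^k\alpha_i$.
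2. **For** $k=1,\dots,K$:
   - $w^k=(\Gamma_{k-1}x^{k-1}+\alpha_kz^{k-1})/\Gamma_k$.
   - Draw $I\in\{0,\dots,J\}$ with $\Pr(I=j)=4^{-j}$ for $1\le j\le J$.
   - Set $y_{-1}=w^k$, and $y_j=\mathrm{Stage}(w^k,y_{j-1},n_j,b_j)$ for $j=0,\dots,I$.
   - $x^k=y_0+\mathbf 1_{\{I\ge1\}}4^I(y_I-y_{I-1})$.
   - $z^k=z^{k-1}-\alpha_k\lambda(w^k-x^k)$.
3. **Output** $\bar x=\mathrm{Stage}(x^K,x^K,n_0,b_0)$.

---

Most iterations solve their subproblem coarsely. Occasional accurate solves remove nearly all of the bias. An accelerated method with $K$ steps tolerates a bias of order $\varepsilon/R$ in its gradients, but a standard deviation of order $\sqrt K\varepsilon/R$. This saves a factor $\sqrt K$ in the number of rounds.

### 2.3 Non-strongly Convex $P$

Given $\varepsilon>0$ and $R\ge\|x^0-x^*\|$, we use

$$\lambda=4\rho+\frac{\varepsilon}{R^2},\qquad K=\Big\lceil\sqrt{28\lambda R^2/\varepsilon}\Big\rceil,\qquad s^2=\frac{\lambda\varepsilon}{300K}.\tag{3}$$

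### 2.4 Strongly Convex $P$

Let $P$ be $\gamma$-strongly convex and put $\varepsilon_i=2^{-i-1}\gamma R^2$. For $i=1,2,\dots$, we run Algorithm 2 from the previous output with

$$\lambda=4\rho+\gamma,\qquad K=\Big\lceil\sqrt{112\lambda/\gamma}\Big\rceil,\qquad s^2=\frac{\lambda\varepsilon_i}{300K}.\tag{4}$$

We stop after the first run with $\varepsilon_i\le\varepsilon$.

## 3 Convergence Analysis

### 3.1 Preliminaries

Throughout, Assumption 1 and the conditions of Section 1 hold, and $P$ has a minimizer $x^*$. A *sample* is one stochastic gradient. Theorem 1 is proved in Sections S-1 and S-2, its corollaries in Section S-3, and Theorem 2 in Section S-4.

### 3.2 Non-strongly Convex $P$

**Theorem 1.** *For any positive $\lambda\ge4\rho$, any $K\ge1$ and any $s>0$, Algorithm 2 satisfies*

$$\mathbb EP(\bar x)-P^*\le\frac{14\lambda\|x^0-x^*\|^2}{K^2}+\frac{150Ks^2}{\lambda}.$$

*Its expected numbers of rounds and samples are*

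$$\mathcal R=O\Big(K\sqrt{1+L/\lambda}+\frac{KBM}{s}\Big),\qquad\mathcal S=O\Big(\mathcal R+\frac{K\sigma^2\log^2(2K)}{s^2}\Big).$$

**Corollary 1.** *Let $\kappa=1+\rho R^2/\varepsilon$. With the parameters (3), $\mathbb EP(\bar x)-P^*\le\varepsilon$ and*

$$\mathcal R=O\Big(\sqrt{\frac{LR^2}\varepsilon}+\sqrt\kappa+\frac{BMR}{\varepsilon}\kappa^{1/4}\Big),\qquad\mathcal S=O\Big(\mathcal R+\frac{\sigma^2R^2}{\varepsilon^2}\log^2(2\kappa)\Big).$$

*Remark* 1. For $\rho\le\varepsilon/R^2$ these are the optimal bounds for convex terms, with no logarithm. For larger $\rho$, the error after $\mathcal R$ rounds contains a new term of order

$$\rho^{1/5}(BM)^{4/5}R^{6/5}\,\mathcal R^{-4/5}.$$

It vanishes if either $\rho$ or $M$ does. The loss therefore comes from the combination of non-convexity and non-smoothness.

### 3.3 Strongly Convex $P$

**Corollary 2.** *Let $P$ be $\gamma$-strongly convex, $\varepsilon\le\gamma R^2/4$ and $\kappa_\gamma=1+\rho/\gamma$. The method of Section 2.4 has expected error at most $\varepsilon$, with*

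$$\mathcal R=O\Big(\sqrt{\frac L\gamma+\kappa_\gamma}\,\log\frac{\gamma R^2}\varepsilon+\frac{BM}{\sqrt{\gamma\varepsilon}}\kappa_\gamma^{1/4}\Big),\qquad\mathcal S=O\Big(\mathcal R+\frac{\sigma^2}{\gamma\varepsilon}\log^2(2\kappa_\gamma)\Big).$$

*Remark* 2. No individual term needs to be strongly convex, and the method does not need to know which terms supply the curvature.

### 3.4 Lower Bounds

Here an algorithm knows $f$, $g$ and $A$, may randomize, and may compute without limit. Only its calls to the proximal operator of $h$ are counted. Its query points are unrestricted.

**Theorem 2.** *Let $B,M,R,\varepsilon>0$ and $\rho,\gamma\ge0$. Put $r=\min\{R/\sqrt2,\,2\sqrt{\varepsilon/\gamma}\}$, where the second entry is $\infty$ if $\gamma=0$. Suppose that $n\triangleq BMr/\varepsilon\ge184$.*

*(i) There are a matrix $A$ of norm $B$ and a family of $M$-Lipschitz, $(\rho/B^2)$-weakly convex functions $h$ with the following properties. With $f=0$ and $g=\frac\gamma2\|\cdot\|^2$, each objective $P$ is $\gamma$-strongly convex and has a minimizer of norm at most $R$. Every algorithm with expected error at most $\varepsilon$ on the whole family makes, on some member,*

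$$\Omega\Big(n\cdot\min\Big\{n,\ \Big(1+\frac{\rho r^2}{\varepsilon}\Big)^{1/4}\Big\}\Big)$$

*calls in expectation.*

*(ii) If $8\rho r\le BM$, the same holds with convex $M$-Lipschitz functions $h$ and a fixed concave $f$ whose gradient is $\rho$-Lipschitz.*

*Remark* 3. The bounds $\Omega(\sqrt{LR^2/\varepsilon})$ on rounds and $\Omega(\sigma^2R^2/\varepsilon^2)$ on samples are classical for convex terms [8, 22]. Hence the number of rounds in Corollary 1 is optimal whenever $n\ge184$ and $\kappa\le n^4$. This holds for all small $\varepsilon$. Likewise, Corollary 2 is optimal in rounds once its second term dominates.

*Remark* 4. In part (ii), $g$ and $h$ are convex and all their proximal stepsizes are available. The concavity of $f$ is known explicitly and is entirely offset by $h\circ A$. Even so, no algorithm recovers the complexity of convex splitting. In particular, no black-box transfer of curvature does.

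*Remark* 5. Taking $g$ to be the indicator of the range of $A$ gives the same lower bound for problems with $A=I$. We do not settle the subclass in which $A=I$ and both $g$ and $h$ are finite and Lipschitz. We also leave open whether the logarithms in $\mathcal S$ are needed, and whether a deterministic method attains the same number of rounds when $\sigma=0$.

## 4 Extensions

The proofs for this section are in Section S-5.

### 4.1 Nonlinear Operators

Replace $h(Ax)$ by $h(c(x))$. Here $h$ is convex and $M$-Lipschitz, and $c$ is $B$-Lipschitz with a Jacobian that is $\beta$-Lipschitz in operator norm. We still assume that $P$ is convex. A round now evaluates $c$ and one product with its transposed Jacobian.

**Corollary 3.** *Corollaries 1 and 2 hold with $\rho=\rho_f+\rho_g+M\beta$ and with $L+M\beta$ in place of $L$. The order $\varepsilon^{-5/4}$ is optimal for this class, even when $f=g=0$.*

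This result does not require the usual sufficient condition for convexity of $h\circ c$, namely that $\langle y,c(\cdot)\rangle$ be convex for every subgradient $y$ of $h$.

### 4.2 Multiple Nonsmooth Terms

If all non-smooth terms are processed in each round, they can be stacked into one $h$. We now charge for them separately. Let

$$P(x)=g(x)+\frac1p\sum_{i=1}^pr_i(A_ix)$$

be convex, where $g$ is $\rho$-weakly convex, each $r_i$ is convex and $M$-Lipschitz, and $\|A_i\|\le B$. A *call* uses the proximal operators of $g$ and of one $r_i$, together with $A_i$ and $A_i^T$.

**Theorem 3.** *Let $\kappa=1+\rho R^2/\varepsilon$. Expected error $\varepsilon$ can be reached with*

$$O\Big(\sqrt p\,\frac{BMR}\varepsilon\kappa^{1/4}+p\sqrt\kappa\log(2p)\Big)$$

*calls in expectation. If $6\sqrt p\,\rho R\le BM$ and $BMR/\varepsilon\ge600\sqrt p$, then every randomized algorithm needs $\Omega(\sqrt p\,BMR\,\kappa^{1/4}/\varepsilon)$ expected calls on some instance.*

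*Remark* 6. For smooth finite sums, losing convexity of the terms raises $\sqrt p$ to $p^{3/4}$ and leaves the exponent of $\varepsilon$ unchanged [13, 14]. In Theorem 3 the leading dependence on $p$ is unchanged, and the exponent of $\varepsilon$ worsens.

## References

[1] R. Zhao and V. Cevher, "Stochastic three-composite convex minimization with a linear operator," in *Proc. AISTATS*, 2018.

[2] T. Heskes, "Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies," *J. Artif. Intell. Res.*, vol. 26, 2006.

[3] A. Yurtsever, B. C. Vũ, and V. Cevher, "Stochastic three-composite convex minimization," in *Proc. NIPS*, 2016.

[4] Y. Chen, G. Lan, and Y. Ouyang, "Optimal primal-dual methods for a class of saddle point problems," *SIAM J. Optim.*, vol. 24, 2014.

[5] R. Zhao, W. B. Haskell, and V. Y. F. Tan, "An optimal algorithm for stochastic three-composite optimization," in *Proc. AISTATS*, 2019.

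[6] A. Sadiev, L. Condat, and P. Richtárik, "A unified primal-dual recipe for accelerating three-operator splitting methods," arXiv:2605.26985, 2026.

[7] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[8] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[9] A. Parekh and I. W. Selesnick, "Convex fused lasso denoising with non-convex regularization and its use for pulse detection," in *Proc. IEEE SPMB*, 2015.

[10] T. Möllenhoff, E. Strekalovskiy, M. Moeller, and D. Cremers, "The primal-dual hybrid gradient method for semiconvex splittings," *SIAM J. Imaging Sci.*, vol. 8, 2015.

[11] K. Guo, D. Han, and X. Yuan, "Convergence analysis of Douglas–Rachford splitting method for 'strongly + weakly' convex programming," *SIAM J. Numer. Anal.*, vol. 55, 2017.

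[12] S. Shalev-Shwartz, "SDCA without duality, regularization, and individual convexity," in *Proc. ICML*, 2016.

[13] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," in *Proc. ICML*, 2018.

[14] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," in *Proc. ICML*, 2019.

[15] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019.

[16] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Proc. NIPS*, 2011.

[17] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," in *Proc. NeurIPS*, 2021.

[18] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," in *Proc. Winter Simulation Conf.*, 2015.

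[19] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[20] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, vol. 133, 2012.

[21] Z. Allen-Zhu and E. Hazan, "Optimal black-box reductions between optimization objectives," in *Proc. NIPS*, 2016.

[22] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[24] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[25] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, vol. 18, 2018.

# Supplemental Material

## S-1 Analysis of One Stage

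**Lemma S-1.** *Let $\eta>0$ with $2\eta\rho_h\le1$, and let $h_\eta(z)=\min_u\{h(u)+\|u-z\|^2/(2\eta)\}$. Then $h-\eta M^2/2\le h_\eta\le h$. The function $h_\eta$ is $2\rho_h$-weakly convex and differentiable, with $\nabla h_\eta(z)=(z-\mathbf{prox}_{\eta h}(z))/\eta$ and*

$$h_\eta(z')\le h_\eta(z)+\langle\nabla h_\eta(z),z'-z\rangle+\frac1{2\eta}\|z'-z\|^2 .$$

*Proof.* The first claim follows from $h(u)\ge h(z)-M\|u-z\|$ and the choice $u=z$.

The quadratic form $\frac1{2\eta}\|u-z\|^2+\rho_h\|z\|^2-\frac{\rho_h}2\|u\|^2$ is nonnegative, hence convex. Add $h(u)+\frac{\rho_h}2\|u\|^2$ and minimize over $u$. This shows that $h_\eta+\rho_h\|\cdot\|^2$ is convex.

For $u=\mathbf{prox}_{\eta h}(z)$, the quadratic $h(u)+\|u-\cdot\|^2/(2\eta)$ lies above $h_\eta$ and touches it at $z$. A weakly convex function touched from above by a smooth function is differentiable there, with the same gradient. This gives the remaining claims. ∎

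**Lemma S-2.** *If $\lambda\ge4\rho$ and $n\ge40\sqrt{1+L/\lambda}$, Algorithm 1 satisfies*

$$\mathbb E\Phi_w(\bar u^n)-Q(w)\le\frac\lambda{200}\|u^0-x^+(w)\|^2+\frac{800B^2M^2}{\lambda n^2}+\frac{200\sigma^2}{\lambda nb}.$$

*Proof.* We have $H\ge2L+2\lambda$, so $2\eta\rho_h\le1$. Define

$$\phi=f+h_\eta\circ A+\tfrac\lambda4\|\cdot-w\|^2,\qquad\psi=g+\tfrac\lambda4\|\cdot-w\|^2,\qquad F=\phi+\psi .$$

Both $\phi$ and $\psi$ are convex, since $\lambda/2\ge2\rho$. By Lemma S-1, $\phi$ satisfies the quadratic upper bound with constant $L+H/2+\lambda/2\le H$, and

$$\Phi_w-B^2M^2/H\le F\le\Phi_w.\tag{S1}$$

The rest is the argument of [20]. Write $x=x^+(w)$ and $e^t=d^t-\nabla\phi(q^t)$. Since $\bar u^t-q^t=\beta_t(u^t-u^{t-1})/S_t$ and $H\beta_t^2\le S_t/2$, the upper bound and convexity give

$$S_tF(\bar u^t)\le S_{t-1}F(\bar u^{t-1})+\beta_t\big[\phi(q^t)+\langle\nabla\phi(q^t),u^t-q^t\rangle+\psi(u^t)\big]+\tfrac14\|u^t-u^{t-1}\|^2 .$$

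The term with $S_0=0$ is omitted. Optimality of $u^t$ gives

$$\beta_t\big[\langle d^t,u^t-x\rangle+\psi(u^t)-\psi(x)\big]\le\tfrac12\big(\|u^{t-1}-x\|^2-\|u^t-x\|^2-\|u^t-u^{t-1}\|^2\big).$$

Let $U_t=S_t(F(\bar u^t)-F(x))+\frac12\|u^t-x\|^2$. Combining these inequalities with convexity of $\phi$ and Young's inequality yields

$$U_t\le U_{t-1}-\beta_t\langle e^t,u^{t-1}-x\rangle+\beta_t^2\|e^t\|^2 .$$

The middle term has mean zero, and $\mathbb E\|e^t\|^2\le\sigma^2/b$. Summing and dividing by $S_n=n(n+1)/(8H)$ gives

$$\mathbb EF(\bar u^n)-F(x)\le\frac{4H}{n^2}\|u^0-x\|^2+\frac{n\sigma^2}{4Hb}.$$

Now use (S1) and $H=\lambda n^2/800$. ∎

## S-2 Proof of Theorem 1

**The gradient estimate.** Fix iteration $k$ and condition on the past. Write $w=w^k$, $x^+=x^+(w)$ and $G=\|\nabla Q(w)\|$. For the analysis, generate all of $y_0,\dots,y_J$, independently of $I$. Put

$$D_j=\lambda^2\mathbb E\|y_j-x^+\|^2,\qquad e_j=9^{-j}+\frac{4^{-j}}{J+1}.$$

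Then $D_{-1}=G^2$. Lemma S-2 and (2) give

$$\mathbb E\Phi_w(y_j)-Q(w)\le\frac1{2\lambda}\Big(\frac{D_{j-1}}{100}+s^2e_j\Big).\tag{S2}$$

The function $\Phi_w$ is $\lambda$-strongly convex, so $D_j\le D_{j-1}/100+s^2e_j$. Since $e_{j-1}\le9e_j$, induction gives

$$D_j\le100^{-j-1}G^2+2s^2e_j.\tag{S3}$$

Let $\hat d=\lambda(w-x^k)$. The definition of $x^k$ gives

$$\begin{aligned}\mathbb E\|\hat d-\nabla Q(w)\|^2&\le2D_0+4\sum_{j=1}^J4^j(D_j+D_{j-1})\\&\le20\sum_{j=0}^J4^jD_j\le\frac{G^2}4+112s^2.\end{aligned}\tag{S4}$$

Here we used $\sum_j4^j100^{-j-1}\le1/96$ and $\sum_{j\le J}4^je_j\le14/5$.

By telescoping, $\mathbb Ex^k=\mathbb Ey_J$. As $4^J\ge K$, (S3) also gives

$$\|\mathbb E\hat d-\nabla Q(w)\|^2\le D_J\le\frac1K\Big(\frac{G^2}{100}+4s^2\Big).\tag{S5}$$

**The outer iteration.** Since $x^k=w-\hat d/\lambda$, smoothness of $Q$ and (S4) imply

$$\mathbb EQ(x^k)\le Q(w)-\frac{G^2}{2\lambda}+\frac{\mathbb E\|\hat d-\nabla Q(w)\|^2}{2\lambda}\le Q(w)-\frac{3G^2}{8\lambda}+\frac{56s^2}\lambda .$$

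Convexity of $Q$ and the definition of $w$ imply

$$\Gamma_k(Q(w)-P^*)\le\Gamma_{k-1}(Q(x^{k-1})-P^*)+\alpha_k\langle\nabla Q(w),z^{k-1}-x^*\rangle .$$

Let $V_k=\Gamma_k(Q(x^k)-P^*)+\frac12\|z^k-x^*\|^2$. Expanding the last square and using the two preceding bounds gives

$$\mathbb EV_k\le V_{k-1}+\alpha_k\langle\nabla Q(w)-\mathbb E\hat d,z^{k-1}-x^*\rangle+\frac{\alpha_k^2}2\mathbb E\|\hat d\|^2+\frac{\Gamma_k}\lambda\Big(56s^2-\frac38G^2\Big).$$

By Young's inequality and (S5), the inner-product term is at most

$$\frac{\|z^{k-1}-x^*\|^2}{4K}+\alpha_k^2\Big(\frac{G^2}{100}+4s^2\Big).$$

By (S4), $\frac12\mathbb E\|\hat d\|^2\le\frac54G^2+112s^2$. Since $\alpha_k^2\le\Gamma_k/(4\lambda)$, the total coefficient of $G^2$ is negative. Therefore

$$\mathbb EV_k\le\Big(1+\frac1{2K}\Big)V_{k-1}+\frac{85\Gamma_ks^2}\lambda .$$

Take full expectations, iterate, and use $\Gamma_K\ge K^2/(16\lambda)$:

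$$\mathbb EQ(x^K)-P^*\le\sqrt e\,\Big(\frac{8\lambda\|x^0-x^*\|^2}{K^2}+\frac{85Ks^2}\lambda\Big).$$

**The output.** For every $w$ we have $\frac\lambda2\|w-x^+(w)\|^2\le Q(w)-P^*$. Since $P\le\Phi_w$, (S2) with $w=x^K$ and $j=0$ gives

$$\mathbb EP(\bar x)-P^*\le1.01\big(\mathbb EQ(x^K)-P^*\big)+s^2/\lambda.\tag{S6}$$

The stated error bound follows.

**The cost.** Stage $j$ is executed with probability at most $\frac43 4^{-j}$. It uses $3^jn_0$ rounds and at most $3^jn_0+400(J+1)4^j\sigma^2/s^2$ samples. An outer iteration therefore uses, in expectation, at most $6n_0$ rounds and $6n_0+O((J+1)^2\sigma^2/s^2)$ samples. The output stage obeys the same bounds. ∎

## S-3 Proofs of Corollaries 1 and 2

Under (3), each error term in Theorem 1 is at most $\varepsilon/2$. Moreover,

$$K=\Theta\big(\sqrt{\lambda R^2/\varepsilon}\big)=\Theta(\sqrt\kappa),\qquad s=\Theta(\varepsilon\sqrt K/R).$$

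Substitution proves Corollary 1.

For Corollary 2, suppose that run $i$ starts at a point whose expected squared distance to $x^*$ is at most $2\varepsilon_{i-1}/\gamma$. This holds for $i=1$. By Theorem 1 and (4), its expected error is at most $\varepsilon_{i-1}/4+\varepsilon_i/2=\varepsilon_i$. Strong convexity then gives the hypothesis for run $i+1$.

Here $K=\Theta(\sqrt{\kappa_\gamma})$ and $s^2=\Theta(K\gamma\varepsilon_i)$. Run $i$ thus uses

$$O\Big(\sqrt{L/\gamma+\kappa_\gamma}+\frac{BM\kappa_\gamma^{1/4}}{\sqrt{\gamma\varepsilon_i}}\Big)$$

rounds and $O(\sigma^2\log^2(2\kappa_\gamma)/(\gamma\varepsilon_i))$ additional samples. Summing over the $O(\log(\gamma R^2/\varepsilon))$ runs completes the proof. ∎

## S-4 Proof of Theorem 2

The hard function is a maximum of $T$ convex pieces, each containing a chain of $\ell$ hidden directions. On the range of $A$, a piece can be lowered substantially only by discovering its whole chain. Off that range, an algorithm could lower it at once and expose the next piece. We prevent this with a concave *floor*, which drops only when the last direction of the chain is used. The floors have no effect on the range of $A$, so the objective remains convex.

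### Construction

We may assume $B=\sqrt2$. Indeed, replacing $A$ by $aA$ and $h$ by $h(\cdot/a)$ preserves $P$, $BM$, $\rho_hB^2$ and the information given by the oracle. Let $Ax=(x,x)\in\mathbb R^{2d}$, with $d$ chosen below. Set

$$T=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt{\frac{\rho r^2}{256\varepsilon}},\Big(\frac n{184}\Big)^2\Big\}\Big\rfloor\Big\}.$$

Let $\ell\ge2$ be the largest even integer not exceeding $n/(92\sqrt T)$, and let $N=T\ell$. Then $N\ge n\sqrt T/184$, so it suffices to prove a lower bound of $\Omega(N)$ calls. Put

$$\delta=\frac r{2T\sqrt{2N}},\qquad\theta=\frac\delta{4\ell},\qquad\mu=\frac{4\varepsilon}{T\delta}.$$

Let $u_1,\dots,u_N\in\mathbb R^d$ be orthonormal. Set $\omega_i=\ell^{-1/2}$ if $\ell$ divides $i$, and $\omega_i=1$ otherwise. For $z=(z',z'')$ define the coordinates

$$a_i(z)=\omega_i\langle u_i,z'\rangle,\qquad b_i(z)=\omega_i\langle u_i,z''\rangle .$$

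For $i$ not divisible by $\ell$, define the *link*

$$\Lambda_i=\begin{cases}(a_i-a_{i+1}-\theta)_+,&i\text{ odd},\\(b_i-b_{i+1}-\theta)_+,&i\text{ even}.\end{cases}$$

Define $\chi:\mathbb R\to\mathbb R$ by $\chi(0)=0$ and $\chi'(s)=\min\{1,4(s-\delta/8)_+/\delta\}$. It vanishes for $s\le\delta/8$ and satisfies $\chi(s)\ge s-\delta/4$. The pieces are

$$\begin{aligned}C_t&=-b_{(t-1)\ell+1}+\sum_{i=(t-1)\ell+1}^{t\ell-1}\Lambda_i-t\delta,&&1\le t\le T,\\F_t&=-\chi(b_{t\ell})-\delta/2-t\delta,&&1\le t<T,\\W(z)&=2\sqrt{2\ell}\,(\|z\|-2r).\end{aligned}$$

Let $h_0$ be the maximum of all these pieces. We call $b_{(t-1)\ell+1}$ the *entry* of $C_t$.

Because $\ell$ is even, each of the $2N$ coordinates occurs in at most one link, entry or floor. The gradients of distinct coordinates are orthogonal.

### Regularity

Each $C_t$ is convex and $\sqrt{2\ell}$-Lipschitz. Each $F_t$ is $1$-Lipschitz and $4/(\delta\ell)$-weakly convex. Hence $\mu h_0$ has Lipschitz constant $M_0=2\sqrt{2\ell}\,\mu$, and

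$$BM_0=32\sqrt2\,\varepsilon\ell\sqrt T/r\le BM/2 .$$

It is $\rho_0$-weakly convex, where $\rho_0=0$ if $T=1$, and otherwise

$$\rho_0=\frac{4\mu}{\delta\ell}=\frac{128\varepsilon T^2}{r^2}\le\frac\rho{B^2}.$$

For $\|z\|>4r$ we have $W(z)>\sqrt{2\ell}\|z\|$. All other pieces are negative at the origin and $\sqrt{2\ell}$-Lipschitz, so $h_0=W$ in this region.

We take

$$h=\mu h_0+q,\qquad f=-q\circ A .$$

For part (i), $q=0$. For part (ii), $q$ is the convex radial function with $q(0)=0$ and $\nabla q(z)=\rho_0z\min\{1,5r/\|z\|\}$.

In part (ii), $h$ is convex on $\{\|z\|<5r\}$ and locally convex on $\{\|z\|>4r\}$, hence convex. It is $M$-Lipschitz because $5r\rho_0B\le4\rho r\le BM/2$. The function $f$ is concave, has a $\rho$-Lipschitz gradient, and does not depend on the $u_i$.

In both parts, $P(x)=\mu h_0(Ax)+\frac\gamma2\|x\|^2$.

### Convexity and the optimality gap

At $z=Ax$ we have $a_i=b_i$ for all $i$. Using $(a)_+\ge a$ and telescoping gives

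$$C_t(Ax)\ge-b_{t\ell}(Ax)-\delta/4-t\delta.\tag{S7}$$

For $t<T$, the right side is at least $F_t(Ax)$, because $\chi(s)\ge s-\delta/4$. Thus $h_0\circ A$ is the maximum of the convex functions $W\circ A$ and $C_t\circ A$. It follows that $P$ is $\gamma$-strongly convex.

The point $x^\circ=2T\delta\sum_iu_i/\omega_i$ has norm at most $r$, and all links vanish at $Ax^\circ$. Also $W(Ax^\circ)\le-2r\le-(2T+1)\delta$. Hence

$$P^*\le-\mu(2T+1)\delta+\tfrac\gamma2r^2\le-\mu(T+1)\delta-2\varepsilon .$$

The objective is coercive, and it is nonnegative when $\|Ax\|\ge2r$. It therefore has a minimizer of norm at most $\sqrt2r\le R$.

If $b_N(Ax)\le\theta$, then (S7) gives $P(x)\ge-\mu(T+1)\delta$. We conclude that

$$\|Ax\|\ge2r\ \text{ or }\ b_N(Ax)\le\theta\quad\Longrightarrow\quad P(x)-P^*\ge2\varepsilon.\tag{S8}$$

### One call reveals one direction

Let $h^{[k]}$ be defined like $h$, with $u_i$ replaced by $0$ for all $i>k$. The statements under "Regularity" hold for it as well. Let $\Pi$ project onto the orthogonal complement of all the vectors $(u_i,0)$ and $(0,u_i)$. Put $\zeta=\theta/(12r)$.

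**Lemma S-3.** *Let $k\ge1$, and suppose that $|a_i(z)|,|b_i(z)|\le\zeta\|\Pi z\|$ for all $i\ge k$. Then $\mathbf{prox}_{\tau h}(z)=\mathbf{prox}_{\tau h^{[k]}}(z)$ for every admissible stepsize $\tau$.*

*Proof.* Let $y=\mathbf{prox}_{\tau h}(z)$. It suffices to show that $h=h^{[k]}$ near $y$. Then $y$ is a local minimizer of the strongly convex problem defining $\mathbf{prox}_{\tau h^{[k]}}(z)$.

If $\|y\|>4r$, both functions equal $\mu W+q$ near $y$. So assume $\|y\|\le4r$. The subdifferential rule for a finite maximum of weakly convex functions gives

$$(1+\nu)y=z-\tau\mu\xi .$$

Here $\xi$ is a combination of subgradients at $y$ of the pieces $C_t$ and $F_t$, with nonnegative weights of sum at most one. The number $\nu\ge0$ collects the radial contributions of $W$ and $q$. (The piece $W$ is inactive at the origin.)

We have $\tau\rho_0\le1+\nu$. In part (i) this follows from admissibility. In part (ii) it follows from $\nabla q(y)=\rho_0y$.

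Write $\hat z=z/(1+\nu)$ and $\hat\tau=\tau\mu/(1+\nu)$, so that $y=\hat z-\hat\tau\xi$. Since $\Pi\xi=0$, we have $\|\Pi\hat z\|=\|\Pi y\|\le4r$. Thus

$$|a_i(\hat z)|,\ |b_i(\hat z)|\le\theta/3\qquad(i\ge k).$$

A coordinate can differ between $\hat z$ and $y$ only through the link, entry or floor that contains it. We consider these in turn.

*Links $\Lambda_i$ with $i\ge k$.* The step $-\hat\tau\xi$ cannot increase the difference of the two coordinates in $\Lambda_i$. At $y$ this difference is therefore at most $2\theta/3$, so the link contributes nothing to $\xi$. Both its coordinates at $y$ then equal those at $\hat z$, and are at most $\theta/3$ in absolute value. The link vanishes near $y$ in both $h$ and $h^{[k]}$.

*Floors $F_t$ with $t\ell\ge k$.* When floors exist, $\hat\tau\le\mu/\rho_0=\delta\ell/4$. Hence $s=b_{t\ell}(y)$ satisfies

$$s\le\frac\theta3+\frac{\hat\tau}\ell\chi'(s)\le\frac\theta3+\Big(s-\frac\delta8\Big)_+ .$$

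Since $\theta\le\delta/8$, this forces $s<\delta/8$. So $F_t$ equals $-\delta/2-t\delta$ near $y$ in both functions.

*Pieces $C_{t+1}$ with $t\ell\ge k$.* The step $-\hat\tau\xi$ cannot decrease the entry, so the entry at $y$ is at least $-\theta/3$. In $h^{[k]}$ the entry is zero. All links of this piece vanish near $y$. Hence, near $y$ and in both functions,

$$C_{t+1}\le\theta-(t+1)\delta<F_t ,$$

and the piece is inactive.

These cases cover every occurrence of a vector $u_i$ with $i>k$. ∎

### Randomized algorithms

Choose $u_1,\dots,u_N$ as a uniformly random orthonormal family, and fix the random seed of the algorithm. Consider a surrogate run in which query $k$ is answered using $h^{[k]}$.

Allow $N-1$ queries, padding with zero queries if the algorithm stops earlier. If it requests another query, stop it and set its output to zero. Denote the queries by $z_1,\dots,z_{N-1}$ and the output by $\hat x$, and put $z_N=A\hat x$.

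Each $z_k=(z_k',z_k'')$ depends only on $u_1,\dots,u_{k-1}$. Conditionally on these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. Let

$$Y_k=\sum_{i\ge k}\big(\langle u_i,z_k'\rangle^2+\langle u_i,z_k''\rangle^2\big).$$

The quantity $Z_k=Y_k+\|\Pi z_k\|^2$ is determined by $u_1,\dots,u_{k-1}$. The conditional mean of $Y_k$ is at most $NZ_k/(d-N)$. Since $\zeta\le1$, Markov's inequality gives

$$\Pr\big(Y_k>\zeta^2\|\Pi z_k\|^2\big)\le\Pr\big(Y_k>\zeta^2Z_k/2\big)\le\frac{2N}{\zeta^2(d-N)}.\tag{S9}$$

Take $d\ge N+20N^2/\zeta^2$. With probability at least $0.9$, none of these $N$ events occurs.

In that case, Lemma S-3 and induction show that the surrogate answers are the true answers. Moreover $|b_N(A\hat x)|\le\zeta\|A\hat x\|$, so (S8) applies to $\hat x$. For the true run this gives

$$\Pr(\text{fewer than }N\text{ calls and error}<2\varepsilon)\le0.1 .$$

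If the expected error is at most $\varepsilon$, the error is below $2\varepsilon$ with probability at least $1/2$. The algorithm therefore makes at least $N$ calls with probability at least $0.4$. For some choice of the $u_i$, its expected number of calls is at least $0.4N$. ∎

## S-5 Proofs of the Extensions

**Proof of Corollary 3.** In Algorithm 1, replace $Aq^t$ by $c(q^t)$ and $A^T$ by the transposed Jacobian at $q^t$. The envelope $h_\eta$ is convex and $M$-Lipschitz, and its gradient is $1/\eta$-Lipschitz. Thus $\phi=h_\eta\circ c$ satisfies

$$-\frac{M\beta}2\|x'-x\|^2\le\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\le\frac12\Big(\frac{B^2}\eta+M\beta\Big)\|x'-x\|^2 .$$

Also $0\le h\circ c-\phi\le\eta M^2/2$. These are the only properties of the smoothed term used in Lemma S-2. The upper bounds follow with the stated $\rho$ and $L$.

For the lower bound, take an instance from Theorem 2(ii) with $\gamma=0$. Write its objective as $\tilde h\circ c$, where

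$$c(x)=(Ax,f(x)/M),\qquad\tilde h(z,t)=h(z)+Mt .$$

The function $f$ is $BM/2$-Lipschitz, so $c$ is $2B$-Lipschitz. Its Jacobian is $\rho/M$-Lipschitz. The function $\tilde h$ is convex and $\sqrt2M$-Lipschitz, and its proximal operator gives the same information as that of $h$. ∎

**Proof of Theorem 3, upper bound.** We use the following consequence of [25, Theorem 2.1]. Consider an average of $p$ convex functions with $H$-Lipschitz gradients, plus a closed $\mu$-strongly convex function with an available proximal operator. From any point of finite value, the expected objective error can be reduced by a factor of $36$ using $O(p+\sqrt{pH/\mu})$ component gradients and proximal steps.

Take the parameters (3) and fix $w$. The function $\psi=g+\frac\lambda2\|\cdot-w\|^2$ is $\lambda/2$-strongly convex, and $\Phi_w-\psi$ is $BM$-Lipschitz. Hence $u^0=\arg\min\psi$ satisfies $\Phi_w(u^0)-Q(w)\le B^2M^2/\lambda$.

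For $i\ge1$, smooth all $p$ terms with parameter $\eta_i=9^{-i}B^2/\lambda$. The smoothed components have $9^i\lambda$-Lipschitz gradients. The smoothing error is at most $\delta_i=9^{-i}B^2M^2/(2\lambda)$. Apply the cited result from $u^{i-1}$ to obtain $u^i$, using $O(p+\sqrt p\,3^i)$ calls. By induction,

$$\mathbb E\Phi_w(u^i)-Q(w)\le\frac{18\delta_i+\delta_i}{36}+\delta_i\le2\delta_i .$$

Let $i_0$ be the least integer with $3^{i_0}\ge\max\{BM/s,\sqrt p\}$. In Algorithm 2, use $y_j=u^{i_0+j}$, and use $u^{i_0}$ for the output stage.

Then $D_j\le2s^29^{-j}$, so (S3) holds. So does (S6). These are the only properties of the stages needed for the error bound in Section S-2.

An outer iteration costs $O(p\log(2p)+\sqrt p\,BM/s)$ calls in expectation. Substituting the orders of $K$ and $s$ from Section S-3 gives the claim.

**Proof of Theorem 3, lower bound.** Take $p$ independent instances $(f,h_i,A)$ from the proof of Theorem 2(ii), with $\gamma=0$ and with $(\rho,R,\varepsilon)$ replaced by $(p\rho,R/\sqrt p,2\varepsilon)$. The two conditions in Theorem 3 imply the hypotheses of Theorem 2(ii). They also give

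$$N=\Omega\Big(\frac{BMR}{\sqrt p\,\varepsilon}\kappa^{1/4}\Big).$$

For $x=(x_1,\dots,x_p)$, set $r_i=h_i$, $A_ix=Ax_i$ and $g(x)=\frac1p\sum_if(x_i)$. Then $g$ is known and $\rho$-weakly convex. The objective is convex and has a minimizer of norm at most $R$.

In the surrogate run, the $k$-th call to term $i$ reveals the $k$-th vector of that term and is answered using $h_i^{[k]}$. The choice of term depends only on the seed and the vectors already revealed. The remaining vectors of each term are therefore conditionally uniform, and (S9) applies to every query and to every block of the output.

Allow fewer than $pN/2$ calls and take $d$ large. With probability at least $0.9$, the surrogate and true runs agree, and every block called fewer than $N$ times has error at least $4\varepsilon$ by (S8). At least half of the blocks are of this kind, so the total error is at least $2\varepsilon$. As in Section S-4, expected error $\varepsilon$ requires at least $0.2pN$ expected calls on some instance. ∎
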